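# On the decay of the smallest singular value of submatrices under random linear relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rows of a matrix of size $n+k$ by $n$ satisfy at least $k$ independent linear relations. We ask how well conditioned all the $n$ by $n$ submatrices can be when $\ell$ of these relations are prescribed, with independent Gaussian coefficients, and the rows have norm at most one. For fixed $k\ge4$ and $3\le\ell\le k-1$, we prove that the best possible value of the minimal smallest singular value is $n^{-k+1/2+o(1)}$, with probability tending to one. Geometrically, if two coordinates of $n$ points in a cube of fixed dimension $d\ge3$ are uniformly random and the others are chosen optimally, then the minimal width and the minimal volume of a simplex are $n^{-d+o(1)}$, again with probability tending to one. The upper bound combines a radial projection theorem of Ren with an entropy argument.

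*Keywords:* Singular values; duality; Heilbronn's problem; radial projections; entropy.

*AMS Subject Classifications:* 15A18, 52C10, 60D05, 28A80

## 1. Introduction

Redundant frames are used in signal processing because a signal can still be recovered after some of its coefficients are lost. Let $A$ be a real matrix of size $n+k$ by $n$ whose rows have norm at most one, and let $A_S$ consist of the rows indexed by $S$. The stability of recovery after $k$ losses is measured by

$$\tau(A)=\min_{|S|=n}\sigma_n(A_S).\tag{1.1}$$

Balan and Wang [2, Sec. 5] conjectured that $\tau(A)\le C_kn^{-k+1/2}$. Liu and Wang [12] studied the cases $k=1,2$ and related the case $k=3$ to the least distance from a point of a planar set to a line through two others. For points in convex position they bounded this distance by $Cn^{-2}$, which corresponds to the conjectured rate. They also experimented with random points.

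For general matrices the right exponent is unknown for every $k\ge3$. Bhowmick and Gottwald [4] constructed planar sets in which the distance above is at least $n^{-3/2-o(1)}$, so the conjectured rate fails for $k=3$ (see Remark 2.3). The best exponent that we have found in the literature for an upper bound on $\tau$ is the pigeonhole exponent $3/2$, however large $k$ is. In the plane, Special has improved the pigeonhole bound for the distance to $o(1/n)$, as reported in [4].

There is a similar gap in Heilbronn's problem on the smallest volume of a simplex spanned by $n$ points in the $d$-dimensional cube. The probabilistic method gives configurations with volume $n^{-d}\log n$ up to a constant [11], and in the plane this has been improved by a power [14]. Zakharov's upper bound [19] is $n^{-\log d+O(1)}$. For wholly random points in the square, the smallest area has order $n^{-3}$ [9, 10].

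We consider a question between the extremal problem and the random one. Suppose that a frame has to satisfy a few given random checksums, and that the rest of its redundancy may be designed after seeing them. What decay rate can then be achieved? For a matrix $G$ of size $\ell$ by $n+k$, put

$$\tau_k(G)=\max\{\tau(A):\ GA=0,\ \text{all rows of }A\text{ have norm at most }1\}.\tag{1.2}$$

Our main result, Theorem 5.1, is that for fixed $k\ge4$ and $3\le\ell\le k-1$, a standard Gaussian matrix $G$ satisfies

$$\tau_k(G)=n^{-k+1/2+o(1)}\tag{1.3}$$

with probability tending to one. Thus three random relations force the full Balan–Wang exponent, whatever is done with the other $k-3$. Up to factors $n^{o(1)}$, one freely chosen relation is as useful as $k-3$ of them.

The upper bound comes from Theorem 4.3, in which each of $n$ points in a cube is chosen from its own independent random set. If these sets are identically distributed and meet any ball of radius $r\ge n^{-d}$ with probability $O(r^a)$ for some $a>1$, then with high probability every choice has $d+1$ points in a slab of width $n^{-d+o(1)}$. This determines the exponent in Heilbronn's problem for lifts of a random planar set to any dimension $d\ge3$. It also shows that uniformly random points cannot be made to beat $n^{-d}$ by a power through moves of size $n^{-1-\beta}$, for any fixed $\beta>0$. We obtain no new bound for the unrestricted problems.

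Several ideas in the proof come from earlier work. The one deep input is Ren's radial projection theorem [17], which extends work of Orponen, Shmerkin and Wang [15]. Radial projections have been used to study spanned flats in [8] and volumes of simplices in [6]. Passing to a region of maximal weighted density is a familiar step, used for Heilbronn's problem in [7]. The conditioning in Sec. 4 is the correlation-reducing device of [13, 16]. The general plan, from many well-distributed forbidden tuples to a statement about random structures, is that of the container method [3, 18]; see [5] for arcs over finite fields.

Sec. 2 contains the duality and the construction for the lower bound. In Sec. 3, we find many well-distributed almost dependent tuples for a regular measure. In Sec. 4, we prove the theorem on random sets, and in Sec. 5, we deduce the decay rates.

## 2. Duality and Some Lemmas on Widths

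Throughout, $d=k-1\ge2$ and $Q=[-1,1]^d$. A *slab* of width $r$ is the closed region between two parallel hyperplanes at distance $r$. For a sequence of points in $\mathbb R^d$, we denote by $w$ the least width of a slab containing $d+1$ of its terms. When $d=2$, this is the quantity $\min d(i,j,k)$ of [12]. If $B$ has $k$ rows, then $B_T$ consists of the columns indexed by $T$. The letters $c,C$ denote positive constants depending only on the fixed parameters.

We begin with the form of the duality lemma of [12] that we need.

**Lemma 2.1.** *Let $A$ be of size $n+k$ by $n$ and of rank $n$. Let $B$ be of size $k$ by $n+k$, with orthonormal rows and $BA=0$. Let $|T|=k$ and $\sigma=\sigma_k(B_T)$.*

(i) *If the columns of $A$ are orthonormal, then $\sigma_n(A_{T^c})=\sigma$.*

(ii) *If the rows of $A$ have norm at most one and $\sigma\le1/2$, then $\sigma_n(A_{T^c})\le2\sqrt k\,\sigma$.*

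**Proof.** In (i) we have $AA^\top+B^\top B=I$, so $\|A_T\|^2=1-\sigma^2$. The claim follows from $A_{T^c}^\top A_{T^c}=I-A_T^\top A_T$.

For (ii), apply (i) to an orthonormal basis of the column space of $A$. This gives a unit vector $u=Av$ with $|u_{T^c}|=\sigma$. Since $1/2\le|u_T|\le\sqrt k|v|$, we get $|A_{T^c}v|\le2\sqrt k\,\sigma|v|$. $\square$

Any $B$ of rank $k$ can be replaced by $\tilde B=(BB^\top)^{-1/2}B$, which has orthonormal rows and the same kernel. Then

$$\frac{\sigma_k(B_T)}{\sigma_1(B)}\le\sigma_k(\tilde B_T)\le\frac{\sigma_k(B_T)}{\sigma_k(B)}.\tag{2.1}$$

**Lemma 2.2.** *Write $\hat p=(1,p)\in\mathbb R^k$. The points $p\in[-2,2]^d$ for which $\hat p$ is within $r$ of a given hyperplane through the origin lie in a slab of width $Cr$. For $k$ points of $[-2,2]^d$, the width $w$ and the smallest singular value of $(\hat p_1,\dots,\hat p_k)$ agree up to constant factors.*

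**Proof.** Let $(t,u)$ be a unit normal to the hyperplane. We may assume $r\le1/4$. If $|t+\langle u,p\rangle|\le r$ for some $p\in[-2,2]^d$, then

$$1\le|t|+|u|\le\tfrac14+(2\sqrt d+1)|u|.$$

Hence $|u|\ge c$. This proves the first assertion, and also $w\le C\sigma_k$. Conversely, a slab $|t+\langle u,p\rangle|\le w/2$ with $|u|=1$ supplies a vector $(t,u)$ of norm at least one, which shows that $\sigma_k\le Cw$. $\square$

**Remark 2.3.** Take the columns of $B$ to be $\hat p_i$, for the planar points of [4, Theorem 1.1]. The two lemmas and (2.1) give matrices of size $n+3$ by $n$ with $\tau(A)\ge n^{-2-o(1)}$. Some restriction on $A$ is therefore needed for the exponent $k-1/2$, at least when $k=3$.

The next lemma shows what can be achieved with one free row.

**Lemma 2.4.** *Let $X_1,\dots,X_N$ be independent vectors in $\mathbb R^d$ with a common fixed law, and suppose that $\mathbb E|\det(X_1,\dots,X_d)|^{-p}<\infty$ for all $0<p<1$. Fix $\eta>0$. With probability tending to one, there are $y_i\in[-1,1]$ such that the matrix $B$ with columns $(X_i,y_i)$ satisfies*

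$$|\det B_T|\ge N^{-d-\eta}\qquad\text{for all }|T|=k.\tag{2.2}$$

**Proof.** Let $Z=\sum_{|U|=d}|\det X_U|^{-1}$. For $p<1$ we have $\mathbb EZ^p\le CN^d$. Taking $p$ close to one, Markov's inequality gives $Z\le N^{d+\eta}/(4k)$ with probability tending to one.

Fix such vectors $X_i$, and choose the $y_i$ independently and uniformly. Let $q_T$ be the probability that (2.2) fails for $T$. For $i\in T$, the determinant is affine in $y_i$ with slope $\pm\det X_{T\setminus\{i\}}$. Hence

$$\sum_{T\ni i}q_T\le N^{-d-\eta}Z\le\frac1{4k}\qquad\text{for every }i.$$

It follows that $\prod_{T'\cap T\ne\emptyset}(1-2q_{T'})\ge1/2$ for every $T$. The Lovász local lemma [1, Lemma 5.1.1], with weights $2q_T$, completes the proof. $\square$

The moment hypothesis holds for standard Gaussian vectors. It also holds for vectors $(1,x)$ with $x$ uniform in $[-1,1]^{d-1}$. In both cases the absolute determinant is a product of successive distances to linear or affine spans, and each distance is at most $t$ with conditional probability at most $Ct$.

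## 3. Some Lemmas on Almost Dependent Vectors

We use the following case of [17, Theorem 1.13]. It is obtained by taking plates of dimension two, setting the parameter $\varepsilon$ there equal to one, and assuming that no plate is concentrated.

**Theorem 3.1 (Ren).** *Let $j\ge3$, $1<\sigma<s\le2$ and $C_0\ge1$. There are $K_0$ and $C_1$ such that, for $K\ge K_0$ and $0<r_0\le1$, there is $C_2$ with the following property. Let $\mu_1,\mu_2$ be measures of mass at most one in the unit ball of $\mathbb R^j$, with supports at distance at least $1/10$. Suppose that $\mu_i(B(x,r))\le C_0r^s$ for all balls, and that the $r_0$-neighborhood of every affine $2$-plane has $(\mu_1+\mu_2)$-mass less than $1/K$. Then there is a set $E$ of pairs with $(\mu_1\times\mu_2)(E)\le C_1/K$ such that*

$$\mu_2\{y:\ (x,y)\notin E,\ \operatorname{dist}(y,L)\le r\}\le C_2r^\sigma$$

*for every $x\in\operatorname{supp}\mu_1$, every line $L$ through $x$ and every $r>0$.*

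For the rest of this section, $\epsilon>0$ is a small scale, and $\mu$ is a finitely supported measure of mass at most one on the unit sphere of $\mathbb R^k$. Given $1<s\le2$ and $0<\gamma\le1$, we call $\mu$ *$(s,\gamma)$-regular* with constant $C_0$ if

$$\mu\{x:\operatorname{dist}(x,L)\le r\}\le C_0r^s,\qquad \mu\{x:\operatorname{dist}(x,H)\le r\}\le C_0r^\gamma\tag{3.1}$$

for all $r\ge\epsilon$ and all lines $L$ and hyperplanes $H$ through the origin. Constants may depend on $k$, $C_0$, the exponents and the parameter $\theta$ below, but never on $\mu$ or $\epsilon$. We assume that $\epsilon$ is small enough in terms of the same quantities.

All tuples have their entries in $\operatorname{supp}\mu$. We write $V(x_1,\dots,x_j)=|x_1\wedge\dots\wedge x_j|$, and $\pi_x(y)$ for the normalized orthogonal projection of $y$ onto $x^\perp$.

**Lemma 3.2.** *Let $k\ge4$, $1<\sigma<s$ and $\theta>0$, and let $\mu$ be $(s,\gamma)$-regular. There is a set $\mathcal P$ of pairs such that $\mu^2(\mathcal P^c)\le\theta$ and $V\ge c$ on $\mathcal P$. Moreover, for every $x$, the image under $\pi_x$ of the restriction of $\mu$ to $\{y:(x,y)\in\mathcal P\}$ is $(\sigma,\gamma)$-regular in $x^\perp$, with constant $C$.*

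**Proof.** Signs of vectors play no role, so we work in projective space with the angular distance. Fix $0<\rho<1$ with $C_0(2\rho)^s\le\theta/2$. Partition projective space into $M=M(k,\rho)$ cells of diameter at most $\rho/10$. Discard all pairs whose cells are at distance less than $\rho$. They have mass at most $\theta/2$, and the other pairs satisfy $V\ge\sin\rho$.

Consider an ordered pair of cells at distance at least $\rho$. After a choice of signs, both lie in a spherical cap of radius $\pi/3$. Project this cap centrally onto the tangent space at its center, a copy of $\mathbb R^{k-1}$. Spread the image of each atom uniformly over the ball of radius $\epsilon$ around it. The two cells then give measures $\mu_1,\mu_2$.

By (3.1), these measures give mass at most $Cr^s$ to balls of every radius $r$. They give mass at most $C(r+\epsilon)^\gamma$ to the $r$-neighborhood of a $2$-plane, because such a plane corresponds to a subspace of dimension $3\le k-1$. A homothety with ratio between two constants places the supports in the unit ball, at distance at least $1/10$ from each other.

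We can thus apply Theorem 3.1, choosing first $K$ large, then $r_0$ small, and then $\epsilon$ small. Undoing the homothety, we obtain a set $E$ of measure at most $\theta/(4M^2)$. Write $E_z=\{y:(z,y)\in E\}$.

For each atom $x$ of the first cell, choose a point $x^*$ in its ball at which $\mu_2(E_{x^*})$ is at most its average over that ball. Discard $(x,y)$ if more than half of the ball of $y$ lies in $E_{x^*}$. This removes mass at most $\theta/(2M^2)$. Let $\mathcal P$ be what remains after all pairs of cells have been treated. Then $\mu^2(\mathcal P^c)\le\theta$.

Let $F$ be a two-dimensional subspace containing $x$, and let $r\ge\epsilon$. In each chart, the balls of the atoms $y$ with $\operatorname{dist}(y,F)\le r$ lie within $Cr$ of one line through $x^*$. Summing over the cells of $y$, we obtain

$$\mu\{y:\ (x,y)\in\mathcal P,\ \operatorname{dist}(y,F)\le r\}\le Cr^\sigma.\tag{3.2}$$

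Finally, $\operatorname{dist}(y,F'+\mathbb Rx)\le\operatorname{dist}(\pi_x(y),F')$ for every subspace $F'$ of $x^\perp$. The two regularity conditions in $x^\perp$ therefore follow from (3.2) and from the second condition in (3.1). $\square$

Next we iterate the projection.

**Lemma 3.3.** *Let $k\ge3$, $1<\sigma<s$ and $\theta>0$, and let $\mu$ be $(s,\gamma)$-regular. There is a permutation-invariant set $\mathcal G$ of $(k-2)$-tuples such that $\mu^{k-2}(\mathcal G^c)\le\theta$, $V\ge c$ on $\mathcal G$, and*

$$\mu\{z:\ (R,z)\in\mathcal G,\ V(R,y,z)\le r\}\le Cr^\sigma\tag{3.3}$$

*whenever $r\ge\epsilon$ and $(R,y)\in\mathcal G$. Here $R$ is a $(k-3)$-tuple.*

**Proof.** For $k=3$, take $\mathcal G=\operatorname{supp}\mu$ and use (3.1).

For $k\ge4$, apply Lemma 3.2 with an exponent between $\sigma$ and $s$, and with a small $\theta'$ in place of $\theta$. For each $x$, induction gives a set $\mathcal G_x$ of $(k-3)$-tuples for the projected measure, again with parameter $\theta'$. Keep the tuples $(x,x_2,\dots,x_{k-2})$ for which all $(x,x_i)$ belong to $\mathcal P$ and $(\pi_xx_2,\dots,\pi_xx_{k-2})\in\mathcal G_x$. The other tuples have mass at most $k\theta'$.

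The lower bound for $V$ and the estimate (3.3) follow from the identity

$$V(x,x_2,\dots,x_j)=V(\pi_xx_2,\dots,\pi_xx_j)\prod_{i=2}^jV(x,x_i),$$

in which every factor of the product lies in $[c,1]$. Both properties pass to subsets. Intersecting over all permutations, with $\theta'=\theta/(k\cdot k!)$, gives $\mathcal G$. $\square$

The pigeonhole principle alone produces many almost dependent $k$-tuples, but they might all contain a nearly repeated vector. The following lemma produces a family in which no proper subtuple is overrepresented.

**Lemma 3.4.** *Let $k\ge3$, and let $\mu$ be an $(s,\gamma)$-regular probability measure. There is a function $f$ on $k$-tuples such that:*

(i) *$0\le f\le C/\epsilon$ and $\int f\,d\mu^k\ge c$;*

(ii) *the integral of $f$ in any one variable is at most $C$, for all values of the other variables;*

(iii) *every tuple with $f>0$ lies within $\epsilon$ of a hyperplane through the origin.*

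**Proof.** Take a maximal $\epsilon$-separated set of unit vectors $v$, and consider the bands $H=\{x:|\langle x,v\rangle|\le\epsilon\}$ indexed by this set. Let $D(T)$ be the number of bands containing a tuple $T$. If $T$ has $j\le k-1$ entries, then

$$1\le D(T)\le\frac{C\epsilon^{j-k+1}}{V(T)}.\tag{3.4}$$

For the lower bound, approximate a unit vector orthogonal to $T$. For the upper bound, consider the cones from the origin over the caps of radius $\epsilon/2$ around the relevant vectors $v$. They have disjoint interiors, and each has volume at least $c\epsilon^{k-1}$. They lie in the set $\{z:|z|\le1,\ |\langle z,x\rangle|\le2\epsilon\text{ for all }x\in T\}$, whose volume is at most $C\epsilon^j/V(T)$.

Fix $\sigma\in(1,s)$, and take $\mathcal G$ from Lemma 3.3 with $\theta=1/(2k)$. Let $\mathcal G^+$ consist of the $(k-1)$-tuples all of whose $(k-2)$-subtuples lie in $\mathcal G$. This set is permutation-invariant and has mass at least $1/2$. For $S\in\mathcal G$ contained in a band $H$, put

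$$W(S,H)=\{y\in H:(S,y)\in\mathcal G^+\},\qquad u(S,H)=\mu(W(S,H)).$$

Let $c_0$ be a small constant. Call $(S,y,H)$ *admissible* if $y\in W(S,H)$, if $u(S,H)\ge c_0\epsilon$, and if

$$u(S,H)\ge u(S',H)\quad\text{for every }(k-2)\text{-subtuple }S'\text{ of }(S,y).\tag{3.5}$$

Define

$$f_0(S,y,z)=\sum_{H:\ (S,y,H)\text{ admissible}}\frac{\mathbf 1_{W(S,H)}(z)}{u(S,H)}.\tag{3.6}$$

By symmetry, (3.5) holds on at least a fraction $1/(k-1)$ of the mass of $\mathcal G^+\cap H^{k-1}$, for each $H$. By (3.4), the bands cover all $(k-1)$-tuples, and $D(S)\le C/\epsilon$ for $S\in\mathcal G$. Therefore, if $c_0$ is small,

$$\int f_0\,d\mu^k\ge\frac1{2(k-1)}-\frac C\epsilon\,c_0\epsilon\ge\frac1{4k}.\tag{3.7}$$

We claim that the integral of $f_0$ in any one variable is at most $D(T)$, where $T$ is the tuple of the other variables. Only bands containing $T$ contribute, so it suffices to show that each contributes at most one. This is clear for $y$ and for $z$, which both range within $W(S,H)$. Now let $x$ be an entry of $S$, and let $S'$ be $(S,y)$ with that entry removed. Admissibility forces $x\in W(S',H)$, and (3.5) bounds the summand in (3.6) by $1/u(S',H)$. Its integral in $x$ is thus at most one, and the claim follows.

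If $f_0(S,y,z)>0$, then both $(S,y)$ and $(S,z)$ belong to $\mathcal G^+$. Hence every $(k-1)$-subtuple of $(S,y,z)$ has the form $T=(R,y',z')$ with $(R,y'),(R,z')\in\mathcal G$. Applying (3.4) to $T$ and to $(R,y')$ gives

$$D(T)\le\frac C{\max(V(T),\epsilon)}.$$

Let $\kappa\ge\epsilon$. By the claim and (3.3), the integral of $f_0$ over the tuples having some $(k-1)$-subtuple with $V\le\kappa$ is at most

$$C\sum_{i\ge0:\ 2^i\epsilon\le2\kappa}(2^i\epsilon)^{\sigma-1}\le C\kappa^{\sigma-1}.\tag{3.8}$$

Since $\sigma>1$, we can choose a constant $\kappa$ for which this is at most $1/(8k)$. Let $f$ vanish on these tuples and equal $f_0$ elsewhere.

Where $f>0$, every $(k-1)$-subtuple satisfies $D\le C/\kappa$. This gives (ii), and also $f\le C/(\kappa c_0\epsilon)$. The rest of (i) follows from (3.7) and (3.8), and (iii) holds by construction. $\square$

## 4. Decay Rate for Points Chosen from Random Sets

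We first apply Lemma 3.4 to independent samples.

**Lemma 4.1.** *Fix $1<s\le2$, $0<\gamma\le1$ and $C_0\ge1$. Let $\nu$ be a probability measure on the unit ball of $\mathbb R^d$. Suppose that, for all $r>0$, it gives mass at most $C_0r^s$ to balls of radius $r$ and at most $C_0r^\gamma$ to slabs of width $r$. Let $\epsilon$ be small enough, and take $m\ge\epsilon^{-1/d}$ independent samples from $\nu$. Then the largest number of disjoint $k$-tuples of samples, each of width at most $C\epsilon$, has expectation at least $cm$.*

**Proof.** Round each point to a nearest point $p$ of $\epsilon\mathbb Z^d$, and send it to $\hat p/|\hat p|$. The image $\mu$ of $\nu$ is $(s,\gamma)$-regular. Indeed, the first condition in (3.1) follows from $|p-p'|\le|\hat p\wedge\hat p'|$, and the second from Lemma 2.2. Let $f$ be given by Lemma 3.4, and let $x_1,\dots,x_m$ be the images of the samples.

Put $q=c_1m^{-d}\le c_1\epsilon$, where $c_1$ is small enough that $qf\le1$. Given the samples, mark each index set $i_1<\dots<i_k$ independently with probability $qf(x_{i_1},\dots,x_{i_k})$. By Lemma 2.2, the samples in a marked set have width at most $C\epsilon$.

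The expected number of marked sets is at least $c\binom mkq\ge c'c_1m$. Two distinct sets are both marked with probability at most $Cq^2$. To see this, integrate first in a variable that belongs to only one of them, and use Lemma 3.4(ii). The expected number of intersecting pairs of marked sets is therefore at most $Cm^{2k-1}q^2=Cc_1^2m$. Removing one set from each such pair proves the lemma, if $c_1$ is small enough. $\square$

The hypothesis on slabs can be removed by an affine change of variables, at the cost of a small power of $\epsilon$.

**Lemma 4.2.** *Fix $1<a\le2$, $C_0\ge1$ and $0<\beta<1$, and let $\epsilon$ be small enough. Let $\mu$ be a probability measure on $Q$ with density at most $\epsilon^{-d}$. Suppose that $\mu\ge\mu_0$, where $\mu_0$ has mass at least $1/2$ and $\mu_0(B(x,r))\le C_0r^a$ for all balls. If $m\ge\epsilon^{-1/d-\beta}$, then*

$$\mu^m\{w>\epsilon^{1-\beta}\}\le\exp(-\epsilon^{2\beta}m).\tag{4.1}$$

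**Proof.** Fix $s\in(1,a)$. Choose $\gamma>0$ so small that $b=1-\gamma-s/a$ is positive and $d\gamma/b\le\beta/3$. For a convex body $P\subset Q$ of volume $|P|$, put

$$\Phi(P)=\frac{\mu_0(P)}{|P|^\gamma(\operatorname{diam}P)^s}.$$

We have

$$\mu_0(P)\le\epsilon^{-d}|P|,\qquad\mu_0(P)\le C_0(\operatorname{diam}P)^a,$$

and hence $\Phi(P)\le C\epsilon^{-d\gamma}\mu_0(P)^b$. In particular, $\Phi$ is bounded. Choose $P$ with $\Phi(P)\ge\frac12\sup\Phi$. Since $\Phi(Q)\ge c$, we obtain

$$\mu_0(P)\ge c\,\epsilon^{d\gamma/b}\ge\alpha:=\epsilon^{\beta/2}.\tag{4.2}$$

Let $\nu$ be the normalized restriction of $\mu_0$ to $P$. Every closed convex set $P'\subset P$ satisfies

$$\nu(P')\le2\left(\frac{|P'|}{|P|}\right)^\gamma\left(\frac{\operatorname{diam}P'}{\operatorname{diam}P}\right)^s.\tag{4.3}$$

By John's theorem there is an affine map $\psi$ with $B(0,1/d)\subset\psi(P)\subset B(0,1)$. Its inverse has Lipschitz constant at most $d\operatorname{diam}P$. By (4.3), the image of $\nu$ under $\psi$ gives mass at most $Cr^s$ to balls of radius $r$ and at most $Cr^\gamma$ to slabs of width $r$, with $C$ independent of $\epsilon$. Thus Lemma 4.1 applies to this image. Since $\psi^{-1}$ multiplies widths by at most a constant, its conclusion also holds for $\nu$.

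Take $m$ independent samples from $\mu$, and let $Y$ be the largest number of disjoint $k$-tuples of width at most $\epsilon^{1-\beta}$. By (4.2), the measure $\mu$ is a mixture in which $\nu$ has weight $\alpha$. With probability at least $1/2$, at least $\alpha m/2\ge\epsilon^{-1/d}$ samples come from this component. Hence $\mathbb EY\ge c\alpha m$.

Changing one sample changes $Y$ by at most one. The bounded differences inequality now gives

$$\mathbb P(Y=0)\le\exp(-c\alpha^2m)\le\exp(-\epsilon^{2\beta}m).\qquad\square$$

We can now allow the points to be chosen with full knowledge of the random data.

**Theorem 4.3.** *Fix $d\ge2$, $a>1$, $C_0,K\ge1$ and $\eta,\theta\in(0,1)$. Let $L_1,\dots,L_n$ be independent, identically distributed random closed subsets of $Q$, possibly empty, such that*

$$\mathbb P\big(L_1\cap B(x,r)\ne\emptyset\big)\le C_0r^a\qquad\text{for all }x\text{ and all }r\ge n^{-d}.\tag{4.4}$$

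*If $n$ is large enough in terms of the fixed parameters, then the following holds with probability at least $1-e^{-Kn}$. For every set $I$ of at least $\theta n$ indices and every choice of points $p_i\in L_i$, $i\in I$,*

$$w\big((p_i)_{i\in I}\big)\le n^{-d+\eta}.\tag{4.5}$$

**Proof.** We may assume $a\le2$. Let $\epsilon$ be a power of two with $n^{-d+\eta/2}\le\epsilon<2n^{-d+\eta/2}$, and set

$$\beta=\frac{\eta}{12d^2},\qquad m=\lceil\epsilon^{-1/d-\beta}\rceil,\qquad N=\lceil\theta n\rceil.$$

These choices give

$$m\,\epsilon^{-2\beta}\le2n^{1-\eta/(4d)}.\tag{4.6}$$

Let $\Omega$ be the set of closed dyadic cubes of side $\epsilon$ in $Q$, so that $\log|\Omega|\le C\log n$. Let $Z_i\subset\Omega$ consist of the cubes meeting $L_i$, and let $\Lambda$ be the law of $Z_1$. Call a sequence of cubes *good* if $w>\epsilon^{1-\beta}$ for every choice of one point from each term. If a sequence of points violates (4.5), then cubes containing them form a good sequence, because $\epsilon^{1-\beta}+2\sqrt d\,\epsilon\le n^{-d+\eta}$.

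Let $\mathcal E$ be the event that $Z_1\times\dots\times Z_N$ contains a good sequence. There are at most $2^n$ sets of $N$ indices, so it suffices to prove $\mathbb P(\mathcal E)\le e^{-(K+1)n}$. Suppose that this fails. Condition on $\mathcal E$, and choose $(\omega_1,\dots,\omega_N)$ uniformly among the good sequences in $Z_1\times\dots\times Z_N$. The pairs $(Z_i,\omega_i)$ are then exchangeable.

*Step 1. Conditioning on a short initial segment.* By exchangeability, the conditional entropies $h_t=\mathrm H(\omega_{t+1}\mid\omega_1,\dots,\omega_t)$ are nonincreasing. They lie in $[0,\log|\Omega|]$. Dividing $[0,n/\log n]$ into intervals of length $m$, we find $t$ with $t+m\le n/\log n$ and

$$h_t-h_{t+m}\le\frac{Cm\log^2n}{n}.$$

Put $\xi=(\omega_1,\dots,\omega_t)$. Given $\mathcal E$ and $\xi$, let $\mu_\xi$, $\Gamma_\xi$ and $\Lambda_\xi$ be the laws of $\omega_{t+1}$, of $(\omega_{t+1},\dots,\omega_{t+m})$ and of $Z_{t+1}$, respectively. Writing $\mathrm{KL}$ for relative entropy, the chain rule gives

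$$\mathbb E_\xi\,\mathrm{KL}(\Gamma_\xi\,\|\,\mu_\xi^m)=\sum_{j=0}^{m-1}(h_t-h_{t+j})\le\frac{Cm^2\log^2n}{n}.\tag{4.7}$$

The conditional law of $(Z_{t+1},\dots,Z_N)$ has density at most $1/(\mathbb P(\mathcal E)\,\mathbb P(\xi\mid\mathcal E))$ with respect to $\Lambda^{N-t}$, and all its marginals equal $\Lambda_\xi$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Therefore

$$\mathbb E_\xi\,\mathrm{KL}(\Lambda_\xi\,\|\,\Lambda)\le\frac{(K+1)n+t\log|\Omega|}{N-t}\le C.\tag{4.8}$$

By Markov's inequality, we can fix $\xi$ so that both relative entropies are at most three times the bounds in (4.7) and (4.8). Let $\mu$ be the measure on $Q$ obtained by spreading the mass of each cube under $\mu_\xi$ uniformly over that cube. Its density is at most $\epsilon^{-d}$. Since $\Gamma_\xi$ is supported on good sequences,

$$\mu^m\{w>\epsilon^{1-\beta}\}\ge e^{-\mathrm{KL}(\Gamma_\xi\|\mu_\xi^m)}\ge\exp\left(-\frac{Cm^2\log^2n}{n}\right).\tag{4.9}$$

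*Step 2. The measure $\mu$ satisfies the hypothesis of Lemma 4.2.* Let $M$ be a large constant. Call a dyadic cube of side $r\in[\epsilon,1]$ *heavy* if its $\mu$-mass exceeds $Mr^a$, and let $U$ be the union of the heavy cubes. The sides of the maximal heavy cubes satisfy $\sum r^a\le1/M$.

Let $F$ be the event that a subset of $\Omega$ contains a cube lying in $U$. By (4.4), $\Lambda(F)\le C/M$. Since $\omega_{t+1}\in Z_{t+1}$, the data processing inequality gives

$$\mu(U)\le\Lambda_\xi(F)\le\frac{\mathrm{KL}(\Lambda_\xi\|\Lambda)+\log2}{\log(M/C)}\le\frac12,$$

provided $M$ is large enough.

Let $\mu_0$ be the restriction of $\mu$ to $Q\setminus U$. It gives mass at most $Mr^a$ to each dyadic cube of side $r\in[\epsilon,1]$. The same holds for $r<\epsilon$, since the density is constant on each cube of $\Omega$ and $a\le d$. Thus $\mu_0(B(x,r))\le Cr^a$ for all balls.

*Step 3. Conclusion.* Comparing (4.1) with (4.9), we obtain $n\le Cm\,\epsilon^{-2\beta}\log^2n$. For large $n$, this contradicts (4.6). $\square$

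**Remark 4.4.** Take each $L_i$ to be a single uniformly random point, and take $K=2$. Then, with probability tending to one, even the best of $e^n$ independent random configurations has $w\le n^{-d+\eta}$. In particular, exponentially many repetitions of the experiment in [12, Sec. 5] would not beat the rate $n^{-2}$ of convex position by a power.

## 5. Decay Rate for Matrices of Size $n+k$ by $n$

We now answer the question of Sec. 1.

**Theorem 5.1.** *Fix $k\ge4$, $3\le\ell\le k-1$ and $\eta>0$. Let $G$ be a matrix of size $\ell$ by $n+k$ with independent standard Gaussian entries. Then, with probability tending to one as $n\to\infty$,*

$$n^{-k+1/2-\eta}\le\tau_k(G)\le n^{-k+1/2+\eta}.\tag{5.1}$$

*The lower bound is achieved by a matrix with orthonormal columns.*

**Proof.** Put $N=n+k$, and assume $\eta<1$.

For the lower bound, extend $G$ by independent Gaussian rows until it has $k-1$ rows. With probability tending to one, all its entries are at most $\log N$ in absolute value, and Lemma 2.4 supplies a last row for which the resulting matrix $B$ has $|\det B_T|\ge N^{-d-\eta/2}$ for all $|T|=k$. Then

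$$\sigma_k(B_T)\ge\frac{N^{-d-\eta/2}}{(k\log N)^{k-1}},\qquad\sigma_1(B)\le\sqrt{kN}\log N.$$

Let the columns of $A$ be an orthonormal basis of $\ker B$. The rows of $A$ have norm at most one, and $GA=0$. Lemma 2.1(i) and (2.1) give the lower bound.

For the upper bound we use only the first three rows of $G$. Call this submatrix $G'$, and denote its columns by $g_i=(g_{i1},g_{i2},g_{i3})$. Put $R=2\sqrt{10k}$ and

$$L_i=\left\{x\in Q:\ (x_1,x_2)=\frac{(g_{i2},g_{i3})}{Rg_{i1}}\right\}.\tag{5.2}$$

The vector $(g_{i2},g_{i3})/g_{i1}$ has the bounded density $(2\pi)^{-1}(1+|x|^2)^{-3/2}$, so (4.4) holds with $a=2$. With probability tending to one, the following three statements hold.

(a) The conclusion of Theorem 4.3 holds for $L_1,\dots,L_N$, with $\theta=1/3$ and with $\eta/2$ in place of $\eta$.

(b) $\sigma_3(G')\ge\sqrt N/2$.

(c) At least $N/2$ indices satisfy $|g_{i1}|\ge1/2$ and $|g_i|\le3$.

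Here (b) and (c) follow from the law of large numbers, since each index has the property in (c) with probability greater than $0.58$. None of the three statements involves $A$.

Now let $A$ be any matrix allowed in (1.2). We may assume that it has rank $n$, since otherwise $\tau(A)=0$. The space $\ker A^\top$ has dimension $k$ and contains the rows of $G'$. Complete these rows to a basis by $k-3$ vectors of norm $\sqrt N$, orthogonal to them and to each other. Let $B$ have this basis as its rows, and write its columns as $b_i=(g_i,y_i)$. By (b), $\sigma_k(B)\ge\sqrt N/2$.

Since $\sum|y_i|^2=(k-3)N$, at most $N/10$ indices have $|y_i|^2>10k$. Remove these from the indices in (c). The remaining set $I$ has more than $N/3$ elements, and

$$p_i:=\frac{(g_{i2},g_{i3},y_i)}{Rg_{i1}}\in L_i\qquad(i\in I).$$

By (a), some set $T\subset I$ of $k$ indices gives points of width at most $N^{-d+\eta/2}$. We have $b_i=g_{i1}\operatorname{diag}(1,R,\dots,R)\,\hat p_i$, so Lemma 2.2 yields $\sigma_k(B_T)\le CN^{-d+\eta/2}$. By (2.1) and Lemma 2.1(ii),

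$$\tau(A)\le\sigma_n(A_{T^c})\le CN^{-d-1/2+\eta/2}.$$

Since $d=k-1$, the upper bound in (5.1) follows. $\square$

The geometric version allows the random coordinates to be respected only approximately.

**Corollary 5.2.** *Fix $2\le\ell\le d$ and $\beta,\eta>0$. Let $X_1,\dots,X_n$ be independent and uniform in $[-1,1]^\ell$. With probability tending to one, the following statements hold.*

(i) *Let $p_1,\dots,p_n\in Q$, and suppose that the projection of each $p_i$ to the first $\ell$ coordinates is within $n^{-d/\ell-\beta}$ of $X_i$. Then among any $\lceil n/2\rceil$ of these points there are $d+1$ whose convex hull has width and volume at most $n^{-d+\eta}$.*

(ii) *If $\ell\le d-1$, there are points $p_i\in Q$ projecting exactly to $X_i$ such that every simplex spanned by $d+1$ of them has width and volume at least $n^{-d-\eta}$.*

**Proof.** A simplex in $Q$ of width $w$ has volume at most $Cw$. Since $\eta$ is arbitrary, it suffices to prove (i) for the width and (ii) for the volume.

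For (i), let $L_i$ be the set of allowed positions of $p_i$. For $n^{-d}\le r\le1$, it meets a ball of radius $r$ with probability at most

$$C\big(r^\ell+n^{-d-\ell\beta}\big)\le Cr^a,\qquad a=\min(2,\,1+\ell\beta/d)>1.$$

Theorem 4.3 therefore applies. For (ii), extend each $X_i$ by independent uniform coordinates to a point $x_i\in[-1,1]^{d-1}$, and apply Lemma 2.4 to the vectors $(1,x_i)$. $\square$

**Remark 5.3.** The proof of the lower bound in (5.1) works for all $k\ge3$ and $\ell\le k-1$. Our upper bound needs $\ell\ge3$. Two random relations give only $a=1$ in (4.4), while the estimate (3.8) requires an exponent greater than one. We leave this borderline case open.

**Question 5.4.** *For fixed $k\ge3$ and a standard Gaussian matrix $G$ of size $2$ by $n+k$, is $\tau_k(G)=n^{-k+1/2+o(1)}$ with probability tending to one?*
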